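# Follow-the-Leader for Decoupled Bandits: Best-of-Both-Worlds without Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

In decoupled bandits, the learner pays the loss of one arm and observes the loss of a possibly different arm in each round. Kim, Lee and Oh obtained Best-of-Both-Worlds (BOBW) guarantees by perturbing the leader and exploring with a surrogate probability built from ranks. We show that the perturbation is unnecessary in oblivious environments, because the noise of exploration can replace it. Our policy decides each match of a knockout tournament by comparing two sums of raw observed losses. It exploits the champion and explores by tournament rank alone. It has no learning rate or importance weights, and it takes $\mathcal O(1)$ expected time per round.

Its adversarial regret is $\mathcal O(\sqrt{KL^*}+K)$, where $L^*$ is the loss of the best of the $K$ arms. With a unique optimal arm, its stochastic regret is time-independent and improves the best published bound by a factor of up to $\sqrt K/\log^3K$. The same policy is minimax optimal for heavy-tailed losses with unknown parameters, which is impossible in standard bandits. Against adaptive adversaries it fails, but $\mathcal O(\log K)$ perturbations per round restore both BOBW bounds.

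## 1 Introduction

In the multi-armed bandit problem, a learner plays one of $K$ arms in each of $T$ rounds. That arm determines both what the learner pays and what it learns. Avner et al. (2012) separated the two roles, motivated by radios that transmit on one channel while sensing another. In their *decoupled* model, the learner exploits one arm and explores a possibly different one.

Decoupling leaves the minimax regret for bounded losses at $\Theta(\sqrt{KT})$, but it allows bounded regret in stochastic environments. Rouyer and Seldin (2020) achieved both at once with Decoupled-Tsallis-INF. Jin et al. (2023) sharpened its stochastic bound to $\mathcal O\big(\sqrt{K\sum_{i\ne i^*}\Delta_i^{-2}}\big)$, where the $\Delta_i$ are the suboptimality gaps. This is the best published BOBW bound that we know of. The policy solves a convex program in every round.

Kim et al. (2026) removed the convex program by using Follow-the-Perturbed-Leader (FTPL). They also avoided resampling, by exploring according to a closed-form surrogate built from ranks and estimated loss gaps. Their policy still needs a learning rate and $K$ fresh perturbations per round, and its stochastic bound is $\mathcal O(K/\Delta_{\min})$.

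The usual reason for perturbing is that Follow-the-Leader (FTL) is deterministic and has linear regret on alternating losses. In the decoupled model, however, the leader is computed from a random sample of the losses, and the learner pays nothing for this randomness. This suggests the following question:

> *If exploration is driven by ranks, can the learner exploit an unperturbed leader and still obtain BOBW guarantees?*

**Contributions.** The answer is yes in oblivious environments, when the leader and the ranks come from a knockout tournament.

- We give a parameter-free FTL policy with adversarial regret $\mathcal O(\sqrt{KL^*}+K)$ (Theorem 3.1) and $\mathcal O(1)$ expected time per round (Proposition 4.1).
- Its stochastic regret is $\mathcal O(\Gamma)$ (Corollary 3.3). With $\Delta_{(k)}$ denoting the $k$-th smallest positive gap,
$$\Gamma=\min\Big\{\max_k\frac{\sqrt{Kk}}{\Delta_{(k)}},\ \ \log^3K\sum_{i\ne i^*}\frac1{\Delta_i}\Big\}\le\sqrt{K\sum_{i\ne i^*}\Delta_i^{-2}}.$$
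- The unchanged policy attains the minimax rate for heavy-tailed losses, without knowing their scale or moment order (Theorem 3.5).
- An adaptive adversary can force linear regret on this policy. A variant with $\mathcal O(\log K)$ perturbations per round satisfies both BOBW bounds against such adversaries (Theorem 3.6).

| Policy | Environment | Adversarial | Stochastic | Time per round |
|---|---|---|---|---|
| Decoupled-Tsallis-INF | adaptive | $\sqrt{KT}$ | $\sqrt{K\sum_{i\ne i^*}\Delta_i^{-2}}$ | $K$ per Newton step |
| Kim et al. (2026) | adaptive | $\sqrt{KT}$ | $K/\Delta_{\min}$ | $K$ |
| Algorithm 1 | oblivious | $\sqrt{KL^*}+K$ | $\Gamma$ | $1$ (expected) |
| Perturbed variant | adaptive | $\sqrt{KL^*}+K$ | $\Gamma$ | $\log K$ |

## 2 Preliminaries

**Notation.** We write $[K]=\{1,\dots,K\}$, $x\wedge y=\min\{x,y\}$, $x_+=\max\{x,0\}$, and $\mathbb 1[A]$ for the indicator of $A$. Throughout, $K\ge2$, and $\mathcal O(\cdot)$ hides only universal constants.

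### 2.1 Problem setting

In round $t$, the environment chooses a loss vector $\ell_t$, and the learner chooses $i_t,j_t\in[K]$. The learner pays $\ell_{t,i_t}$ and sees only $\ell_{t,j_t}$. Losses lie in $[0,1]$, except in Theorem 3.5. The pseudo-regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\ell_{t,i_t}-L^*,\qquad L^*=\min_i\mathbb E\sum_{t=1}^T\ell_{t,i},$$
and $i^*$ denotes a minimizing arm.

Let $\mathcal F_{t-1}$ be generated by all losses and all of the learner's randomness before round $t$. The learner's fresh randomness in round $t$ is independent of $(\mathcal F_{t-1},\ell_t)$. An *adaptive* environment may choose $\ell_t$ using $\mathcal F_{t-1}$. An environment is *oblivious* if the possibly random array $(\ell_t)_t$ is independent of the learner's randomness.

In the stochastically constrained adversarial (SCA) regime,
$$\mathbb E[\ell_{t,i}-\ell_{t,i^*}\mid\mathcal F_{t-1}]=\Delta_i\quad\text{for all }t,i.$$
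Like Kim et al. (2026), we assume in this regime that $\Delta_i>0$ for $i\ne i^*$. Oblivious examples include i.i.d. losses, and independent losses whose means drift together.

### 2.2 Previous approaches

Kim et al. (2026) keep importance-weighted cumulative loss estimates $\hat L_{t,i}$. They exploit $\arg\min_i\{\hat L_{t,i}-r_{t,i}/\eta_t\}$, where the $r_{t,i}$ are Pareto variables of shape $\alpha$. They explore arm $i$ with probability proportional to
$$\Big(\frac1{1+\eta_t(\hat L_{t,i}-\min_j\hat L_{t,j})}\wedge\sigma_{t,i}^{-1/\alpha}\Big)^{(\alpha+1)/2},\tag{1}$$
where $\sigma_{t,i}$ is the rank of $\hat L_{t,i}$. For their recommended $\alpha=3$, the rank term is $\sigma_{t,i}^{-2/3}$. Exploration by rank was used earlier by Abbasi-Yadkori et al. (2018) for best-arm identification.

With full information, it is known that accumulated noise can stabilize FTL (Devroye et al., 2013; van Erven et al., 2014). The closest work is by Li and Tewari (2018), who follow the leader on a random subsample of rounds. They use Littlewood–Offord theory to obtain regret $\mathcal O(K^2\sqrt{T\log\log T})$. They also show that reusing one subsample fails against adaptive opponents.

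Knockout tournaments that spend more samples on later matches are classical in noisy maximum selection (Feige et al., 1994; Falahatgar et al., 2017). Trees of two-action learners appear in Beygelzimer and Langford (2009) and Kapralov and Panigrahy (2011).

**Remark 2.1.** Policies for standard bandits also apply here, with $j_t=i_t$. Zhang (2026) obtains $\mathcal O(\sqrt{KL^*}+K)$ regret, with time at least linear in $K$ per round and a logarithmic stochastic bound. Sato and Ito (2025) implement Exp3 in constant time per round, with regret $\mathcal O(\sqrt{KT\log K})$.

## 3 FTL for decoupled bandits

### 3.1 Technical challenges

FTL has small regret only if an adversary cannot keep the top scores nearly tied. We therefore need anti-concentration of the exploration noise. Uniform exploration makes the noise independent across rounds. However, the smallest of $K$ similar scores then lies about $\sqrt{\log K}$ standard deviations below their mean, which is too much for the optimal rate.

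Exploring leading arms more often addresses this problem but creates another. With ranks as in (1), the noise in each score determines the future noise in the others, so the increments are dependent.

A tournament makes this dependence run in one direction. Lower matches determine which arms are sampled at a higher match, and the samples of the higher match never affect the lower ones. Conditionally on everything below it, each match is a random walk with independent steps.

### 3.2 Proposed policy

Let $h=\lceil\log_2K\rceil$ and $n=2^h$. Take a complete binary tree with $n$ leaves at level $0$ and the root at level $h$. Place the arms on distinct leaves uniformly at random, and call this placement the *seeding*. A node is *empty* if its subtree contains no arm. Each node $v$ holds a *tally* $S_{t,v}$, initially zero.

**Exploitation.** Every nonempty node $v$ has a *leader* $I_t(v)\in[K]$. A leaf is led by its arm, and an internal node inherits the leader of its *winning* child. If only one child is nonempty, that child wins. Otherwise the node is a *match*, and the child with the smaller tally wins, with ties going to the left. The learner exploits the leader of the root.

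**Exploration.** The learner draws a level $d\in\{0,\dots,h\}$ with probability
$$\omega_d=\frac{2^{-d/3}}{2\sum_{k=0}^h2^{-k/3}}+\frac1{2(h+1)}.\tag{2}$$
It then draws a uniform node $V_t$ of that level and explores its leader. The observation is added to the tally of $V_t$ only.

> **Algorithm 1: Tournament FTL**
>
> Draw the seeding and set all tallies to $0$. For $t=1,2,\dots$:
> 1. Exploit $i_t=I_t(\mathrm{root})$.
> 2. Draw $V_t$ using (2), independently of the past.
> 3. Explore $j_t=I_t(V_t)$ and add $\ell_{t,j_t}$ to the tally of $V_t$. If $V_t$ is empty, explore any arm and discard the observation.

Each node of level $d$ is drawn with probability $p_d=\omega_d2^d/n$. Since $\sum_{k\ge0}2^{-k/3}<5$ and $n<2K$,
$$p_0\le\dots\le p_h,\qquad \omega_d\ge\frac{2^{-d/3}}{10},\qquad p_d\ge\frac{2^{2d/3}}{20K}.\tag{3}$$

An arm that leads up to level $d$ and no further has *tournament rank* $\sigma=n/2^d$. It is sampled with probability $p_0+\dots+p_d$, which is of order $K^{-1/3}\sigma^{-2/3}+(\sigma\log K)^{-1}$. Thus (2) mixes the rank terms of (1) for $\alpha=3$ and $\alpha\to1$.

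### 3.3 Theoretical guarantees

**Theorem 3.1.** *In every oblivious environment, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le\mathcal O(\sqrt{KL^*}+K).$$

Since $L^*\le T$ and $\mathrm{Reg}(T)\le T$, this implies $\mathrm{Reg}(T)\le\mathcal O(\sqrt{KT})$, which matches the lower bound of Avner et al. (2012). The proof is in Appendix B.

**Theorem 3.2.** *In the oblivious SCA regime, Algorithm 1 satisfies, for every $T$,*
$$\mathrm{Reg}(T)\le\mathcal O\bigg(\Big(\sum_{d=0}^{h-1}\sqrt{H_d/\omega_d}\Big)^2\bigg),\qquad H_d=\sum_{k=1}^{n/2^{d+1}}\frac1{\Delta_{(k)}}.$$

**Corollary 3.3.** *In the same setting, $\mathrm{Reg}(T)\le\mathcal O(\Gamma)$.*

Both are proved in Appendix C. The next example shows that the gain over FTPL concerns the actual regret as well as the upper bounds.

**Remark 3.4.** Take the constant loss vector $(0,\Delta,1,\dots,1)$ with $\Delta\le1/K$. The bound of Jin et al. (2023) is of order $\sqrt K/\Delta$, while $\Gamma=\mathcal O(\log^3K/\Delta)$.

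Consider the policy of Kim et al. (2026) with $\alpha=3$ and $\eta_t=cK^{-1/6}/\sqrt t$. Here $\hat L_{t,1}=0$ and $\mathbb E\hat L_{t,2}\le\Delta t$. For $t\le K^{1/3}/(c\Delta)^2$, Markov's inequality gives $\eta_t\hat L_{t,2}\le2$ with probability at least $1/2$. If also $r_{t,2}>r_{t,1}+2$, which is an independent event of constant probability, then arm 1 is not exploited. For fixed $c$ and large $T$, that policy therefore has regret $\Omega(K^{1/3}/\Delta)$.

Algorithm 1 only adds and compares losses, so it can also be run on unbounded losses of either sign.

**Theorem 3.5.** *Let $\beta\in(1,2]$ and $\nu>0$. In every oblivious environment with real losses satisfying $\mathbb E[|\ell_{t,i}|^\beta\mid\mathcal F_{t-1}]\le\nu^\beta$, Algorithm 1 has*
$$\mathrm{Reg}(T)\le\mathcal O\big((\beta-1)^{-2}\,\nu K^{1-1/\beta}T^{1/\beta}\big).$$
*For $T\ge K$, every decoupled policy has regret at least $\nu K^{1-1/\beta}T^{1/\beta}/8$ in some i.i.d. environment of this class.*

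In standard bandits, this is the minimax rate when $\nu$ and $\beta$ are known, up to logarithmic factors (Bubeck et al., 2013). It is unattainable there when $\nu$ is unknown. For $\beta=2$, the best possible dependence on $T$ becomes $T^{2/3}$ (Genalti and Metelli, 2026). Decoupling thus removes a polynomial cost of adaptation.

For adaptive environments, we define a *perturbed variant*. Each match runs AdaHedge (de Rooij et al., 2014) on its two children, using the increments of their tallies as losses. In every round, each match draws its winner afresh and independently from its current weights. This amounts to adding Gumbel perturbations to the two tallies. The rest of Algorithm 1 is unchanged.

**Theorem 3.6.** *(a) For $K\ge3$, an adaptive environment forces $\mathrm{Reg}(T)\ge(T-1)/6$ on Algorithm 1.*

*(b) The perturbed variant satisfies the bounds of Theorems 3.1 and 3.2 and Corollary 3.3 without the obliviousness assumption. It uses $\mathcal O(\log K)$ time and random draws per round.*

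Theorems 3.5 and 3.6 are proved in Appendices D and E.

### 3.4 Proof sketch

We fix the seeding and condition all expectations on it. For a nonempty node $v$, let
$$\Lambda(v)=\mathbb E\sum_{t=1}^T\ell_{t,I_t(v)}.$$
Consider a match $v$ whose left child $v'$ and right child $v''$ are at level $d$. Put $U_t=S_{t,v'}-S_{t,v''}$, so that $v'$ wins exactly when $U_t\le0$. Define the *overshoot*
$$\kappa_t=|U_{t+1}|\cdot\mathbb 1[\text{exactly one of }U_t,U_{t+1}\text{ is positive}].\tag{4}$$

**Lemma 3.7 (Regret decomposition).** *For integrable real losses,*
$$\Lambda(v)\le\min\{\Lambda(v'),\Lambda(v'')\}+\frac1{p_d}\mathbb E\sum_t\kappa_t.$$

A *lazy walk* is specified by $\rho\in(0,1/3]$ and a fixed finite sequence of real pairs $(a_t,b_t)$. Independent labels $Y_t$ take the values $\mathsf L$, $\mathsf R$ and idle with probabilities $\rho$, $\rho$ and $1-2\rho$. The walk starts at $U_1=0$, and its step $\xi_t=U_{t+1}-U_t$ is $a_t$, $-b_t$ or $0$, respectively. Its overshoot is defined by (4).

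**Lemma 3.8 (Independence).** *Let $\mathcal D$ be the set of proper descendants of $v'$ and $v''$, and call round $t$ free if $V_t\notin\mathcal D$. In an oblivious environment, condition on all losses, on which rounds are free, and on the $V_t$ of the other rounds. Then $U$ moves only in free rounds, and on these rounds it is a lazy walk with*
$$a_t=\ell_{t,I_t(v')},\qquad b_t=\ell_{t,I_t(v'')},\qquad\rho=p_d/\mathbb P(V_t\notin\mathcal D).$$

The next two lemmas replace the stability analysis of FTPL. They allow arbitrary drift and arbitrarily small steps.

**Lemma 3.9 (Bounded steps).** *For a lazy walk with $a_t,b_t\in[0,1]$, let $m_t=\mathbb P(U_t\le0)\wedge\mathbb P(U_t>0)$ and $Q=\rho\sum_t(a_t+b_t)m_t$. Then*
$$\mathbb E\sum_t\kappa_t\le12\sqrt Q+32.$$

**Lemma 3.10 (Real steps).** *For any lazy walk and $\beta\in(1,2]$, let $A=\rho\sum_t(|a_t|^\beta+|b_t|^\beta)$. Then*
$$\mathbb E\sum_t\kappa_t\le\frac4{\beta-1}(A/3)^{1/\beta}.$$

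Let $u$ be either child of $v$, and let $N$ be the expected number of rounds won by the other child. For losses in $[0,1]$, Lemmas 3.7–3.9 give the *match inequality*
$$\Lambda(v)-\Lambda(u)\le12\sqrt{\frac{\Lambda(v)\wedge2N}{p_d}}+\frac{32}{p_d}.\tag{5}$$
The four lemmas and (5) are proved in Appendix A.

We apply (5) along the path from $i^*$ to the root. With the first term of the minimum, $\sqrt\Lambda$ grows by $\mathcal O(p_d^{-1/2})$ per level, and these increments sum to $\mathcal O(\sqrt K)$. In the SCA regime, $N$ is at most the regret at $v$ divided by the smallest gap in the other child's subtree. The second term then gives a self-bounding inequality at each level, in the sense of Zimmert and Seldin (2021). The random seeding makes it unlikely that $i^*$ meets a close competitor at a low level, where samples are scarce.

## 4 Implementation

We count arithmetic operations, comparisons and uniform random draws at unit cost. We report no numerical experiments.

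**Proposition 4.1.** *Algorithm 1 needs $\mathcal O(K)$ memory and preprocessing time. Given any history, a round takes $\mathcal O(1)$ expected time and $\mathcal O(\log K)$ worst-case time.*

*Proof.* Each internal node stores its leader and a pointer to its winning child. Empty nodes point left. Reading a leader takes constant time, and so does drawing $V_t$ with an alias table for (2).

Changing the tally of $V_t$ can alter only its parent's pointer. After recomputing that pointer, we copy the parent's leader upward for as long as the current node is a winning child. This takes at most $h$ steps. Given its level, the parent is uniformly distributed. At most a fraction $2^{-k}$ of the nodes of any level win $k$ consecutive times, so the expected number of copies is at most $\sum_{k\ge1}2^{-k}=1$. ∎

## 5 Conclusion

In oblivious decoupled bandits, exploration supplies all the randomization that FTL needs, provided that the arms are compared in a tournament. The resulting policy improves on published BOBW policies for this model in running time and gap dependence. It also adapts to small losses and heavy tails without tuning.

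Two limitations remain. Our stochastic bound assumes a unique optimal arm, which Jin et al. (2023) do not need. Our proof also depends on the tournament, and it does not decide whether the leader of a single table of importance-weighted estimates can be exploited without perturbation.

## A Omitted proofs for lemmas

In all appendices, the seeding is fixed until we explicitly average over it.

### A.1 Proof for the regret decomposition (Lemma 3.7)

Let $X_t$ be the round-$t$ increment of the tally of the child that is winning at the start of round $t$. After the round, that child's tally exceeds the smaller of the two tallies by exactly $\kappa_t$. Hence
$$S_{t+1,v'}\wedge S_{t+1,v''}=(S_{t,v'}\wedge S_{t,v''})+X_t-\kappa_t.$$
Summing over $t$ gives $\sum_tX_t\le S_{T+1,u}+\sum_t\kappa_t$ for both children $u$. Since $V_t$ is independent of $(\mathcal F_{t-1},\ell_t)$, we have $\mathbb E\sum_tX_t=p_d\Lambda(v)$ and $\mathbb ES_{T+1,u}=p_d\Lambda(u)$. ∎

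### A.2 Proof for independence (Lemma 3.8)

The leader of a node depends only on the tallies of its proper descendants. A tally changes only when its node is drawn, and it then changes by the loss of that node's leader. By induction on $t$, the conditioning determines all tallies in $\mathcal D$. It therefore determines every $a_t$ and $b_t$.

The $V_t$ are i.i.d. and independent of the losses. Under the conditioning, the draws of the free rounds are thus i.i.d. with the law of $V_t$ given $V_t\notin\mathcal D$. This law gives probability $\rho$ to each of $v'$ and $v''$, and no other draw moves $U$. Finally, $v,v',v''\notin\mathcal D$ and $p_{d+1}\ge p_d$, so $\rho\le1/3$. ∎

### A.3 Proof for bounded steps (Lemma 3.9)

Fix $\lambda\in(0,1/2]$ and put $s=\rho(1-\rho)$. We first treat upward crossings. Since $b_t\ge0$, such a crossing requires $U_t\le0$ and $Y_t=\mathsf L$. On that event, $\kappa_t=(U_t+a_t)_+=\int_0^{a_t}\mathbb 1[U_t>-x]\,dx$. Therefore
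$$\mathbb E\sum_t\kappa_t\mathbb 1[U_t\le0]=\int_0^1\rho\sum_{t:\,a_t\ge x}\mathbb P(-x<U_t\le0)\,dx.\tag{6}$$
Fix $x\in(0,1]$. List the rounds with $a_t\ge x$ as $t_0<t_1<\cdots$, and let $q_k=\mathbb P(-x<U_{t_k}\le0)$.

**Bounding one probability.** We use an influence argument in the style of the Margulis–Russo formula. Fix $k\ge1$ and write $t=t_k$. For $j<k$, the variable $\tilde U=U_t-\xi_{t_j}$ is independent of $Y_{t_j}$. If $Y_{t_j}=\mathsf L$, then $U_t\ge\tilde U+x$. Otherwise $U_t\le\tilde U$. Thus
$$\mathbb P(U_t\le0\mid Y_{t_j}=\mathsf L)\le\mathbb P(\tilde U\le-x)\le\mathbb P(U_t\le-x\mid Y_{t_j}\ne\mathsf L).$$
Let $W\sim\mathrm{Bin}(k,\rho)$ count the indices $j<k$ with $Y_{t_j}=\mathsf L$. Averaging over $j$ gives
$$\mathbb E\Big[\mathbb 1[U_t\le0]\frac W{k\rho}\Big]\le\mathbb E\Big[\mathbb 1[U_t\le-x]\frac{k-W}{k(1-\rho)}\Big].$$
With $Z_k=(k\rho-W)/(ks)$, the two fractions equal $1-(1-\rho)Z_k$ and $1+\rho Z_k$. Rearranging and using $\mathbb EZ_k=0$, we obtain
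$$q_k\le\mathbb E[Z_kF]=-\mathbb E[Z_k(1-F)],\qquad F=(1-\rho)\mathbb 1[U_t\le0]+\rho\mathbb 1[U_t\le-x].$$
Here $0\le F\le\mathbb 1[U_t\le0]$ and $0\le1-F\le\mathbb 1[U_t>-x]$. Let $e_k=\mathbb E(|Z_k|-\lambda)_+$. Since $|Z_k|\le\lambda+(|Z_k|-\lambda)_+$,
$$q_k\le\lambda\big(\mathbb P(U_t\le0)\wedge\mathbb P(U_t>-x)\big)+e_k\le\lambda(m_t+q_k)+e_k.$$
Because $\lambda\le1/2$, it follows that
$$q_k\le2\lambda m_{t_k}+2e_k.\tag{7}$$

**Summing the errors.** We always have $e_k\le(\mathbb EZ_k^2)^{1/2}=(ks)^{-1/2}$. The fourth central moment of $W$ is at most $ks+3(ks)^2$, so $\mathbb EZ_k^4\le4(ks)^{-2}$ when $ks\ge1$. Also, $(z-\lambda)_+\le z^4/(8\lambda^3)$ for $z\ge0$. Hence $e_k\le f(ks)$ for the decreasing function
$$f(y)=\begin{cases}y^{-1/2},&y\le\lambda^{-2},\\ (2\lambda^3y^2)^{-1},&y>\lambda^{-2}.\end{cases}$$
Since $\rho\le3s/2$,
$$\rho\sum_{k\ge1}e_k\le\frac32\int_0^\infty f(y)\,dy=\frac{15}{4\lambda}.$$
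The remaining term satisfies $\rho q_0\le1/(2\lambda)$. By (7), the integrand in (6) is at most $2\lambda\rho\sum_{t:a_t\ge x}m_t+8/\lambda$. Integrating over $x$ gives
$$\mathbb E\sum_t\kappa_t\mathbb 1[U_t\le0]\le2\lambda\rho\sum_ta_tm_t+\frac8\lambda.$$

**Downward crossings.** Repeat the argument with $(b_t,\mathsf R)$ in place of $(a_t,\mathsf L)$. Replace the events $\{U_t\le0\}$ and $\{U_t\le-x\}$ by $\{U_t>0\}$ and $\{U_t>x\}$. This gives the same bound with $b_t$ in place of $a_t$. Altogether,
$$\mathbb E\sum_t\kappa_t\le2\lambda Q+16/\lambda.$$
If $Q\ge32$, the choice $\lambda=\sqrt{8/Q}$ gives $8\sqrt{2Q}$. Otherwise $\lambda=1/2$ gives $Q+32\le\sqrt{32Q}+32$. Both are at most $12\sqrt Q+32$. ∎

### A.4 Proof for real steps (Lemma 3.10)

We use the Fourier method of Esseen (1966). At a crossing, $|U_{t+1}|=|\xi_t|-|U_t|$, so $\kappa_t\le(|\xi_t|-|U_t|)_+$ in every round. The Fejér kernel gives
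$$(|a|-|u|)_+=\frac2\pi\int_0^\infty\frac{1-\cos a\theta}{\theta^2}\cos u\theta\,d\theta.$$
Let $g_t(\theta)=\mathbb E[1-\cos\xi_t\theta]$, let $\varphi_t$ be the characteristic function of $\xi_t$, and let $\xi_t'$ be an independent copy of $\xi_t$. Keeping only the outcomes in which exactly one copy is idle, we get
$$1-|\varphi_t(\theta)|^2=\mathbb E\big[1-\cos\big((\xi_t-\xi_t')\theta\big)\big]\ge2(1-2\rho)g_t(\theta)\ge\tfrac23g_t(\theta).$$
Thus $|\varphi_t|\le1-g_t/3$. By independence of the steps,
$$\mathbb E\sum_t\kappa_t\le\frac2\pi\int_0^\infty\sum_tg_t(\theta)\prod_{r<t}\Big(1-\frac{g_r(\theta)}3\Big)\frac{d\theta}{\theta^2}.$$
The sum telescopes to $3\big(1-\prod_t(1-g_t/3)\big)\le3$. It is also at most $\sum_tg_t(\theta)\le A\theta^\beta$, because $1-\cos y\le|y|^\beta$. Therefore
$$\mathbb E\sum_t\kappa_t\le\frac2\pi\int_0^\infty\frac{3\wedge A\theta^\beta}{\theta^2}\,d\theta=\frac{6\beta}{\pi(\beta-1)}\Big(\frac A3\Big)^{1/\beta},$$
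and $6\beta/\pi<4$. ∎

### A.5 Proof for the match inequality (5)

Round $t$ is free with probability $p_d/\rho$, independently of $(\mathcal F_{t-1},\ell_t)$. For integrable variables $G_t$ determined by $(\mathcal F_{t-1},\ell_t)$, this gives
$$\mathbb E\Big[\rho\sum_{t\text{ free}}G_t\Big]=p_d\,\mathbb E\sum_{t=1}^TG_t.\tag{8}$$
Apply Lemma 3.9 under the conditioning of Lemma 3.8. The quantity $(a_t+b_t)m_t$ is at most the conditional mean of
$$a_t\mathbb 1[U_t\le0]+b_t\mathbb 1[U_t>0]=\ell_{t,I_t(v)}.$$
It is also at most twice the conditional probability that the sibling of $u$ wins. By (8), $\mathbb EQ\le p_d(\Lambda(v)\wedge2N)$. Jensen's inequality and Lemma 3.7 now give (5). ∎

## B Regret bound for adversarial bandits (Theorem 3.1)

For $y,z,B\ge0$, solving a quadratic inequality in $\sqrt y$ shows that
$$y\le z+17\sqrt{yB}+32B\ \implies\ \sqrt y\le17\sqrt B+\sqrt{z+32B}\le\sqrt z+23\sqrt B.\tag{9}$$
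Let $v_0,\dots,v_h$ be the path from the leaf of $i^*$ to the root. If $v_{d+1}$ is not a match, then $\Lambda(v_{d+1})=\Lambda(v_d)$. Otherwise (5) and (9) apply with $y=\Lambda(v_{d+1})$, $z=\Lambda(v_d)$ and $B=1/p_d$. By (3),
$$\sqrt{\Lambda(v_h)}\le\sqrt{\Lambda(v_0)}+23\sum_{d<h}p_d^{-1/2}\le\sqrt{\Lambda(v_0)}+C\sqrt K$$
for a universal constant $C$.

Now square and average over the seeding. The averages of $\Lambda(v_0)$ and $\Lambda(v_h)$ are $L^*$ and $L^*+\mathrm{Reg}(T)$. Jensen's inequality gives $\mathrm{Reg}(T)\le2C\sqrt{KL^*}+C^2K$. ∎

## C Regret bound for stochastic bandits (Theorem 3.2)

Use the path of Appendix B. In the SCA regime,
$$R_d:=\Lambda(v_d)-\Lambda(v_0)=\mathbb E\sum_t\Delta_{I_t(v_d)}\ge0.$$
Let $\delta_d$ be the smallest gap in the subtree of the sibling of $v_d$, with $\delta_d=\infty$ if that subtree is empty. Put $B_d=1/(p_d\delta_d)$.

**Self-bounding.** If the sibling is empty, then $R_{d+1}=R_d$. Otherwise $\delta_d\le1$, and the expected number of rounds won by the sibling is at most $R_{d+1}/\delta_d$. Since $12\sqrt2<17$, inequality (5) gives
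$$R_{d+1}\le R_d+17\sqrt{R_{d+1}B_d}+32B_d.$$
By (9) and $R_0=0$,
$$\sqrt{R_h}\le23\sum_{d<h}\sqrt{B_d}.\tag{10}$$

**Averaging over the seeding.** Put $m=n/2^{d+1}\le K-1$. Let $E_k$ be the event that the arm with gap $\Delta_{(k)}$ lies in the subtree of the sibling of $v_d$. Then $\mathbb P(E_k)=2^d/(n-1)\le1/m$, and
$$\frac1{\delta_d}\le\frac1{\Delta_{(m)}}+\sum_{k\le m}\frac{\mathbb 1[E_k]}{\Delta_{(k)}}.$$
The first term is at most $H_d/m$, and so is the expectation of the second. Hence $\mathbb EB_d\le2H_d/(mp_d)=4H_d/\omega_d$. Taking $L^2$ norms in (10) and applying Minkowski's inequality yields
$$\sqrt{\mathrm{Reg}(T)}\le46\sum_{d<h}\sqrt{H_d/\omega_d}.\qquad∎$$

**Proof of Corollary 3.3.** Let $M=\max_k\sqrt k/\Delta_{(k)}$, and note that $M^2\le\sum_{i\ne i^*}\Delta_i^{-2}$. Since $m\le K2^{-d}$,
$$H_d\le M\sum_{k\le m}k^{-1/2}\le2M\sqrt K\,2^{-d/2}.$$
By (3), $H_d/\omega_d\le20M\sqrt K\,2^{-d/6}$. The square roots of these bounds form a geometric series, so $\mathrm{Reg}(T)\le\mathcal O(M\sqrt K)$.

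Alternatively, $\omega_d\ge1/(2h+2)$ and $H_d\le\sum_{i\ne i^*}1/\Delta_i$ give $\mathrm{Reg}(T)\le\mathcal O\big(h^3\sum_{i\ne i^*}1/\Delta_i\big)$. ∎

## D Regret bounds for heavy-tailed losses (Theorem 3.5)

**Upper bound.** Consider a match whose children are at level $d$. Apply Lemma 3.10 under the conditioning of Lemma 3.8. The leaders in round $t$ are $\mathcal F_{t-1}$-measurable, so (8) gives $\mathbb EA\le2p_dT\nu^\beta$. By Jensen's inequality,
$$\mathbb E\sum_t\kappa_t\le\frac{4\nu}{\beta-1}(p_dT)^{1/\beta}.$$
Sum Lemma 3.7 along the path from $i^*$ to the root, and use (3) with $\gamma=1-1/\beta$:
$$\mathrm{Reg}(T)\le\frac{4\nu T^{1/\beta}}{\beta-1}\sum_{d<h}p_d^{-\gamma}\le\frac{4\nu T^{1/\beta}}{\beta-1}\cdot\frac{(20K)^\gamma}{1-2^{-2\gamma/3}}.$$
The last denominator is at least a constant multiple of $\beta-1$, which proves the upper bound.

**Lower bound.** Let $\varepsilon=K/(4T)$ and choose an arm $i^\circ$ uniformly at random. Independently in each round, its loss is $-\nu\varepsilon^{-1/\beta}$ with probability $\varepsilon$ and zero otherwise. All other losses are zero. The moment condition holds, and every other arm has gap $\nu\varepsilon^\gamma$.

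Couple the policy with a run that has the same internal randomness and observes only zeros. That run is independent of $i^\circ$ and of the losses. The two runs agree unless the second explores $i^\circ$ in a round with a nonzero loss, which has probability at most $T\varepsilon/K=1/4$. Hence $\mathbb P(i_t=i^\circ)\le1/K+1/4\le3/4$ for every $t$. Averaged over $i^\circ$, the regret is at least
$$T\nu\varepsilon^\gamma/4\ge\nu K^\gamma T^{1/\beta}/8.\qquad∎$$

## E Regret bounds for adaptive adversaries (Theorem 3.6)

**Part (a).** Let $\ell_1=0$, and for $t\ge2$ let $\ell_{t,i}=\mathbb 1[i=i_{t-1}]$. Tallies never decrease. The exploited arm can therefore change only if the drawn node is a non-root node on its path to the root. This has probability $\sum_{d<h}p_d\le1/2$, because each level below the root has at least two nodes. The learner's expected loss is thus at least $(T-1)/2$, while $L^*\le(T-1)/K\le(T-1)/3$. ∎

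**Part (b).** We use Theorem 6 of de Rooij et al. (2014) for two experts. For every loss sequence $(x_t,y_t)\in[0,1]^2$, the AdaHedge weights $(w_t,1-w_t)$ satisfy
$$\sum_t\big(w_tx_t+(1-w_t)y_t\big)-\min\Big\{\sum_tx_t,\sum_ty_t\Big\}\le2\sqrt{\mathcal V\ln2}+\tfrac43\ln2+2,$$
where $\mathcal V=\sum_tw_t(1-w_t)(x_t-y_t)^2$.

At a match $v$ with children at level $d$, put $a_t=\ell_{t,I_t(v')}$ and $b_t=\ell_{t,I_t(v'')}$. The losses given to AdaHedge are $x_t=a_t\mathbb 1[V_t=v']$ and $y_t=b_t\mathbb 1[V_t=v'']$. The weight $w_t$ is $\mathcal F_{t-1}$-measurable. Given $(\mathcal F_{t-1},\ell_t)$, the node $V_t$, the winner at $v$, and the pair $(a_t,b_t)$ are independent.

For either child $u$, the left side of the AdaHedge bound therefore has expectation at least $p_d(\Lambda(v)-\Lambda(u))$. Moreover,
$$\mathbb E\mathcal V\le p_d\,\mathbb E\sum_tw_t(1-w_t)(a_t+b_t)\le p_d\big(\Lambda(v)\wedge2N\big).$$
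Jensen's inequality gives (5). Appendices B and C use obliviousness only through (5), so their conclusions hold for the perturbed variant.

A zero loss vector leaves the state of AdaHedge unchanged, so only the parent of $V_t$ needs an update, which takes constant time. The arms $i_t$ and $j_t$ are found by descending from the root and from $V_t$, drawing winners only at the nodes visited. This requires at most $2h$ draws. ∎
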